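# On Actively Learning Attacks from Few Grounded Labellings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The attacks of an argumentation graph can be learnt by choosing which arguments are expressed and observing their grounded labelling. Riveret and Governatori showed that $n(n+1)/2$ such observations determine a graph of $n$ arguments up to indistinguishability. We give a randomised algorithm that never errs and makes $O(m\log(2+(n+\ell^2)/m))$ observations in expectation, where $m\ge1$ is the number of attacks and $\ell$ the number of self-attacking arguments. It needs to know neither $m$ nor $\ell$, and the bound is optimal up to a constant factor for all values of the three parameters. In particular, $O(n+m)$ observations suffice without self-attacks. We also determine the optimal order for bounded-error learners that are given any list of positive bounds on the numbers of attackers of the arguments. When all these bounds equal $d\le n$, it is $\Theta(d^2\log(2+n/d))$.

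**Keywords.** Abstract Argumentation; Structure Learning; Active Learning; Query Complexity.

## 1. INTRODUCTION

An agent may disclose the statuses of arguments without disclosing the attacks that explain them. Recovering these attacks is the abstract structure learning problem of Riveret and Governatori [17]. In its active version, a learner repeatedly chooses a set of expressed arguments and observes their grounded labelling. By [17, Theorem 8], the $n(n+1)/2$ *key labellings*, in which one or two arguments are expressed, yield a graph indistinguishable from the source. This paper asks how many labellings are really needed when the source has few attacks, or when its arguments have few attackers.

Related work in argumentation includes the induction of graphs from statement labellings [16], their synthesis from extensions [14], a Bayesian treatment of the inverse problem [10], the representation of all graphs consistent with given labellings [5], and elicitation through questions to an agent [12]. To our knowledge, none of it lowers the number of labellings in the setting of [17].

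Better bounds can be imported from the learning of hidden undirected graphs. An *edge-detecting query* asks whether a set of vertices contains an edge. Angluin and Chen [2] learn a graph of $m$ edges with $O(m\log n)$ such queries; see also [1, 6]. A grounded labelling answers such a query once the self-attacking arguments are known (Theorem 2), so their bound carries over. This route is limited by counting: yes/no queries require order $m\log(n^2/m)$ answers.

Richer queries have also been studied. For maximum degree $\Delta$, $O(\Delta^2\log n)$ random queries returning a maximal independent set suffice [11], and lower bounds are given in [13]. For degeneracy $d$, $O(d^2\log^2 n)$ queries returning connected components suffice [9]. These oracles differ from ours, since attacks are directed and a grounded labelling may leave every argument undecided.

We prove two results, each with a matching lower bound for randomised learners.

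- For graphs with $n$ arguments, at most $m\ge1$ attacks and at most $\ell\le\min(m,n)$ self-attacking arguments, the optimal expected number of observations is
$$\Theta\Big(m\log\Big(2+\frac{n+\ell^2}{m}\Big)\Big)$$
(Theorems 7 and 10). If $\ell^2\le m$ and $n\le m\le n^{2-\varepsilon}$ for a fixed $\varepsilon>0$, this is $\Theta(m)$. It is then a factor of order $\log n$ below what any method based on edge-detecting queries can achieve.
- Suppose the learner is given bounds $n\ge d_1\ge\dots\ge d_n\ge1$ on the numbers of attackers, without being told which bound belongs to which argument. Let $h$ be the largest index with $d_h\ge h$. The optimal number of observations for success probability $2/3$ is
$$\Theta\Big(\sum_{i\le h}d_i\log(2+n/d_i)\Big)$$
(Theorems 8 and 11). Thus $O(\log n)$ observations suffice when each argument has a bounded number of attackers, however many arguments it attacks.

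Several ingredients are borrowed. Binary splitting is classical in group testing [7], and its use on colour classes follows [2]. Discarding pairs by random sampling, doubling a guessed parameter, and pruning a sparse supergraph appear in [2, 9, 11]. Our enumeration of digits resembles the Four Russians method [3]. Our lower bounds adapt the clique construction of [13]. The main new step is a way of locating attackers of many arguments together, at constant amortised cost, even when those arguments attack one another.

Section 2 recalls the argumentation setting and Section 3 states the problem. Sections 4 and 5 present the algorithms, Section 6 proves the lower bounds, and Section 7 concludes.

## 2. ABSTRACT ARGUMENTATION

We use Dung's graphs [8] with the labellings of [4, 17].

**Definition 1 (Argumentation graph).** An *argumentation graph* $\mathcal G=\langle\mathcal A,\rightsquigarrow\rangle$ consists of a finite set of arguments and an attack relation on it. The sub-graph induced by $X\subseteq\mathcal A$ is written $\mathcal G[X]$. An argument $a$ with $a\rightsquigarrow a$ is *self-attacking*, or a *loop*.

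Self-attacks count as attacks, and a loop counts among its own attackers.

**Definition 2 (Grounded labelling).** Start with no labels and apply the following rules for as long as possible.

- Label an argument $\mathsf{in}$ if all its attackers are labelled $\mathsf{out}$.
- Label an argument $\mathsf{out}$ if one of its attackers is labelled $\mathsf{in}$.

The arguments left over are labelled $\mathsf{un}$. The result is the *grounded labelling*.

It is standard that no argument receives two labels and that the order of the steps is irrelevant [4, 8]. In the result, an argument is $\mathsf{in}$ iff all its attackers are $\mathsf{out}$, and it is $\mathsf{out}$ iff some attacker is $\mathsf{in}$. A loop is never $\mathsf{in}$.

**Definition 3 (Observation).** The *observation* of $X\subseteq\mathcal A$ is the grounded labelling of $\mathcal G[X]$, with the other arguments labelled $\mathsf{off}$. It is a *key labelling* if $|X|\in\{1,2\}$. Two graphs on $\mathcal A$ are *indistinguishable* if they give the same observation for every $X$.

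Some attacks never affect an observation. Removing them gives the grounded kernel of Oikarinen and Woltran [15]. We include a proof of the facts about it that we need.

**Definition 4 (Reduction).** The *reduction* of $\mathcal G$ is obtained by deleting every attack $a\rightsquigarrow b$ such that $a\ne b$, $b$ is a loop, and either $a$ is a loop or $b\rightsquigarrow a$. A graph is *reduced* if it equals its reduction.

**Theorem 1 (Reduction).** *A graph is indistinguishable from its reduction. In a reduced graph, the observation of $\{a\}$ tells whether $a$ is a loop. Once the loops are known, the observation of $\{a,b\}$ determines the attacks between $a$ and $b$.*

*Proof.* Fix $X$. We show that the same sequences of labelling steps are possible before and after the deletion. The first rule never applies to a loop, and the other arguments keep all their attackers. The second rule could use a deleted attack $a\rightsquigarrow b$ only when $a$ is already $\mathsf{in}$. Then $a$ is not a loop, so $b\rightsquigarrow a$, and $b$ has already been labelled $\mathsf{out}$.

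An argument observed alone is $\mathsf{un}$ if it is a loop and $\mathsf{in}$ otherwise. Distinct loops of a reduced graph do not attack each other. Table 1 covers the remaining pairs. □

**Table 1: Labels of $(a,b)$ in a reduced graph, when $a$ is not a loop.**

| | no attack | only $a\rightsquigarrow b$ | only $b\rightsquigarrow a$ | both |
|---|---|---|---|---|
| $b$ not a loop | in, in | in, out | out, in | un, un |
| $b$ a loop | in, un | in, out | un, un | impossible |

Reduction preserves the loops and adds no attack. In the upper bounds we therefore assume that the source graph is reduced.

## 3. PROBLEM SETTING

**Given:**

- a set $\mathcal A$ of $n\ge2$ arguments,
- the possibility of observing any set $X\subseteq\mathcal A$ in an unknown source graph $\mathcal G$, where $X$ may depend on earlier observations,

**find**

- a graph indistinguishable from $\mathcal G$, using as few observations as possible.

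Such a graph reproduces every labelling of the source, so it maximises the expected explanatory utility of [17]. A learner may use randomness. It is *zero-error* if it terminates almost surely and its output is always correct. It is *bounded-error* on a class of graphs if it is correct with probability at least $2/3$ on each of them.

For zero-error learners, the bound $n(n+1)/2$ cannot be improved in terms of $n$ alone. Suppose all distinct arguments attack each other and there is no loop. Deleting $a\rightsquigarrow b$ changes only the observation of $\{a,b\}$, and adding $a\rightsquigarrow a$ changes only that of $\{a\}$. Every key labelling is then needed. A better bound must depend on further parameters.

Logarithms are in base 2, and all constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. For $x>0$ and $y\ge0$, put
$$\varphi(x,y)=x\log(2+y/x),\qquad \varphi(0,y)=0.$$
Since $\log(2+z)$ is concave, $\varphi$ is concave. It is also homogeneous of degree one, and hence
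$$\sum_i\varphi(x_i,y_i)\le\varphi\Big(\sum_ix_i,\sum_iy_i\Big).\tag{1}$$
By (1) and nonnegativity, $\varphi$ is nondecreasing in both variables. We also have
$$x\le\varphi(x,y)\le x+y,\qquad \varphi(x,y+y')\le\varphi(x,y)+\varphi(x,y').$$
Finally, for $\alpha\in\{1/3,1\}$,
$$\sum_{j\ge0}\min(x,\,y2^{-\alpha j})=O(\varphi(x,y)).\tag{2}$$
Indeed, $y2^{-\alpha j}>x$ for only $O(\log(2+y/x))$ indices, and the other terms form a geometric series starting at no more than $x$.

## 4. LEARNING ATTACKS

We begin with simple theorems on what one observation reveals, and then assemble them into an algorithm.

**Definition 5 (Neighbours).** Two distinct arguments are *neighbours* if at least one attacks the other. A set is *independent* if it contains no two neighbours. It is *conflict-free* if, in addition, it contains no loop. An attacker $t$ of $b$ is *strict* if $b$ does not attack $t$.

In a reduced graph, the loops form an independent set.

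**Definition 6 (Deviation).** The *default label* is $\mathsf{un}$ for a loop and $\mathsf{in}$ for any other argument. An expressed argument *deviates* in an observation if it does not have its default label.

**Theorem 2 (Deviations).** *In the observation of $X$:*

1. *an argument with no attacker in $X$ other than itself does not deviate;*
2. *of two neighbours in $X$, at least one deviates.*

*In particular, $X$ is independent iff no argument deviates.*

*Proof.* An unattacked argument is $\mathsf{in}$. A loop with no other attacker is neither $\mathsf{in}$ nor $\mathsf{out}$. This proves the first claim. Of two neighbours, one is not a loop. If it does not deviate, it is $\mathsf{in}$, so the other is $\mathsf{out}$ and deviates. □

**Theorem 3 (Stars).** *Let $T$ be independent, let $b\notin T$, and observe $T\cup\{b\}$.*

1. *The argument $b$ deviates iff it has an attacker in $T$. If it does not deviate, the members of $T$ that it attacks are exactly those that deviate.*
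2. *Suppose $T$ is conflict-free. Then $b$ is $\mathsf{out}$ iff it has a strict attacker in $T$. If it is not $\mathsf{out}$, its neighbours in $T$ are exactly the members not labelled $\mathsf{in}$.*

*Proof.* For the first claim, let $t\in T$ attack $b$. If $b$ is a loop, then $t$ is unattacked because the graph is reduced, so $b$ is $\mathsf{out}$. If $b$ is not a loop, it can be labelled $\mathsf{in}$ only after $t$ is labelled $\mathsf{out}$. But $t$ can be labelled $\mathsf{out}$ only after $b$ is labelled $\mathsf{in}$. So $b$ deviates in both cases. The converse and the second sentence follow from Theorem 2.

For the second claim, a strict attacker is unattacked, so it is $\mathsf{in}$ and makes $b$ $\mathsf{out}$. Conversely, when $b$ is labelled $\mathsf{out}$, some attacker $t\in T$ is already $\mathsf{in}$. All attackers of $t$ were labelled $\mathsf{out}$ earlier, so $b$ is not among them and $t$ is strict. If $b$ is not $\mathsf{out}$, it therefore attacks all its neighbours in $T$, and none of them is $\mathsf{in}$. The other members of $T$ are unattacked. □

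**Theorem 4 (Splitting).** *Suppose the loops are known. Let $T$ be independent, and let $b\notin T$ have $x$ attackers in $T$. All attacks between $b$ and $T$ can be learnt with $O(1+\varphi(x,|T|))$ observations, without knowing $x$.*

*Proof.* Observe $T\cup\{b\}$. If $b$ does not deviate, apply Theorem 3. If $|T|=1$, apply Theorem 1. Otherwise halve $T$ and recurse on both halves. The sets halved at depth $i$ are disjoint and each contains an attacker, so there are at most $\min(x,2^i)$ of them. Sum over $i<\lceil\log|T|\rceil$, using (2). □

**Sharing observations.** Splitting spends logarithmically many observations on each attacker. The next theorem shares this cost within a group of arguments. It assumes nothing about the attacks inside the group.

**Theorem 5 (Guessing).** *Let $T$ be conflict-free, and let its members have distinct codes in $\{0,\dots,q-1\}^3$. Let $W$ be disjoint from $T$. With at most $3(q+|W|)$ observations, one can assign to each $b\in W$ at most one guess in $T$, with the following guarantee. If $b$ has exactly one attacker $t$ in $T$, and no member of $W$ attacks $t$, then the guess of $b$ is $t$.*

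*Proof.* Treat the three digit positions separately. For one position, let $T_c$ consist of the members of $T$ whose digit there is *not* $c$. Start with $W'=W$ and $c=0$. While $c<q$ and $W'\ne\emptyset$, observe $T_c\cup W'$ and proceed as follows.

- If some members of $W'$ are not $\mathsf{out}$, assign them the digit $c$ and remove them from $W'$.
- Otherwise, increase $c$ by one.

This takes at most $q+|W|$ observations. The guess of $b$ is the member of $T$ named by its three digits, if there is one.

Let $b$ and $t$ be as in the guarantee. When $c$ is not the digit of $t$, the argument $t$ is expressed and unattacked. Hence $b$, if still present, is $\mathsf{out}$ and is not removed.

When $c$ is the digit of $t$, the counter cannot advance while $b\in W'$. If it did, all of $W'$ would be $\mathsf{out}$, so the attacker of $b$ labelled $\mathsf{in}$ would lie in $T_c$. But $b$ has no attacker in $T_c$. Thus $b$ receives the digit of $t$. □

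**Example 1.** Let $W=\{b_1,b_2,b_3\}$, with $b_i\rightsquigarrow b_j$ for $i<j$ and no attack from $W$ to $T$. Suppose each $b_i$ has one attacker in $T$, and that these attackers have first digits $1,0,1$ respectively. For $c=0$, only $b_2$ is not $\mathsf{out}$, and it receives the digit $0$. In the next observation both remaining arguments are $\mathsf{out}$, so $c$ becomes $1$. Now $b_1$ is $\mathsf{in}$ and makes $b_3$ $\mathsf{out}$. Once $b_1$ is removed, $b_3$ is $\mathsf{in}$ and also receives the digit $1$.

A guess may be wrong when $b$ has several attackers, or when its attacker is itself attacked from the group. Algorithm 1 checks each guess and responds to failure by halving the search space.

Give the members of a nonempty set $T$ distinct binary strings of length $r=\lceil\log|T|\rceil$. A *block of height $j$* consists of the members with a given prefix of length $r-j$, and it may be empty. For $j\ge1$, it is the union of two blocks of height $j-1$, its *halves*. A *task* $(b,Y)$ asks for the neighbours of $b$ in the block $Y$.

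---

**Algorithm 1.** $\mathrm{Cross}(T,B)$, for a nonempty conflict-free set $T$ and a set $B$ disjoint from it.

Choose the strings by a uniformly random injection, and open a task $(b,T)$ for each $b\in B$. For $j=r,\dots,0$ and each block $Y$ of height $j$:

1. For each open task $(b,Y)$, observe $Y\cup\{b\}$. Close the task if $b$ is not $\mathsf{out}$ or if $j=0$. The arguments whose tasks at $Y$ remain open form the *pool* $P$.
2. Let $q=2^{\lceil j/3\rceil}$. If $|P|\ge q$, shuffle $P$ uniformly and cut it into groups with sizes between $q$ and $2q-1$. Apply Theorem 5 to $Y$ and each group, using the last $j$ bits, padded if necessary, as codes.
3. For each $b$ that received a guess $t$, observe $(Y\setminus\{t\})\cup\{b\}$. Close its task if $b$ is not $\mathsf{out}$.
4. *Split* each task $(b,Y)$ that is still open, replacing it by the tasks for the two halves of $Y$.

---

**Theorem 6 (Crossing).** *Let $x_t$ be the number of neighbours of $t\in T$ in $B$, and let $e=\sum_{t\in T}x_t$. Algorithm 1 always determines all pairs of neighbours between $T$ and $B$. For every $d\ge1$, its expected number of observations is*
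$$O\Big(|B|+\varphi(e,d|T|)+\sum_{t\in T}\frac{x_t^2}{d}\Big).$$

*Proof.* We first check that every closed task is solved. In step 1, this follows from Theorem 3 if $b$ is not $\mathsf{out}$. If $b$ is $\mathsf{out}$ and $j=0$, the single member of $Y$ is a neighbour. When a task is closed in step 3, $b$ has a strict attacker in $Y$ and none in $Y\setminus\{t\}$. So $t$ is a neighbour, and Theorem 3 gives the others.

A group $W$ costs at most $3(q+|W|)\le6|W|$ observations. Each task therefore costs at most eight. The number of tasks is $|B|$ plus twice the number of splits. In a split task $(b,Y)$, the argument $b$ has a strict attacker in $Y$. We count three kinds of splits.

*(a) The argument $b$ has at least two neighbours in $Y$.* Let $b$ have $y$ neighbours in $T$. Two given members of $T$ share a prefix of length $i$ with probability at most $2^{-i}$. The expected number of blocks containing two neighbours of $b$ is thus at most
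$$\sum_{i\ge0}\min(2^i,y^22^{-i})\le4y.$$
Summing over $b$ gives at most $4e$.

*(b) The pool has fewer than $dq^2$ members.* At height $j$, the pools have total size at most $e$, since each membership is witnessed by a different pair of neighbours. The pools smaller than $dq^2$ also have total size at most
$$2^{r-j}dq^2\le8d|T|\,2^{-j/3}.$$
By (2), there are $O(\varphi(e,d|T|))$ such splits over all heights.

*(c) The pool has at least $dq^2$ members, and $b$ has exactly one neighbour $t$ in $Y$.* Then $t$ is a strict attacker of $b$. By Theorem 5, the task is closed in step 3 unless another member of the group of $b$ attacks $t$. Condition on everything before the shuffle. Another given member of $P$ joins the group of $b$ with probability at most $(2q-2)/(|P|-1)\le2q/|P|$. The task is therefore split with probability at most
$$\frac{2q\,x_t}{|P|}\le\frac{2x_t}{dq}\le\frac{2x_t}{d}\,2^{-j/3}.$$
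Each pair of neighbours $(t,b)$ accounts for at most one task at each height. Summing over pairs and heights gives $O(\sum_tx_t^2/d)$. □

**The learning algorithm.** Theorem 6 is most useful when the members of $T$ have about $d$ neighbours each. We obtain such sets by dividing the arguments at random and learning each part first. The number of neighbours of an argument in its own part then estimates its number of neighbours overall.

---

**Algorithm 2.** Attack learning.

1. Observe $\mathcal A$. Then observe alone each argument not labelled $\mathsf{in}$, to obtain the set $S$ of loops.
2. Call $\mathrm{Neighbours}(\mathcal A)$.
3. Observe each pair of neighbours, and return the graph given by Theorem 1.

The procedure $\mathrm{Neighbours}(X)$ returns the pairs of neighbours in $X$.

- **N1.** Observe $X$, and let $U$ be the set of deviating arguments. If $U=\emptyset$, return no pair.
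- **N2.** Divide $X$ into $X_0$ and $X_1$ by independent fair coins. Call $\mathrm{Neighbours}$ on both parts.
- **N3.** For $t\in X\setminus S$, let $o(t)$ be its number of neighbours in its own part. Its *weight* $w(t)$ is the least power of two exceeding $o(t)$. Call $t$ *active* if $t\in U$ or $o(t)\ge1$. Put
$$\ell_X=|X\cap S|,\qquad M=\ell_X+\sum_{t\text{ active}}w(t),\qquad \theta=M/\ell_X,$$
with $\theta=\infty$ if $\ell_X=0$.
- **N4.** For each $i\in\{0,1\}$ and each power of two $d$, partition the arguments of weight $d$ in $X_i\setminus S$ into at most $d$ conflict-free sets. For each nonempty such set $T$, call $\mathrm{Cross}(T,B)$. Here $B$ consists of the active arguments of $X_{1-i}$ of weight at least $d$, together with $X_{1-i}\cap S$ if $d\le\theta$.
- **N5.** For each $t\in X\setminus S$ with $w(t)>\theta$, apply Theorem 4 to $t$ and $X\cap S$. Return all pairs found.

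---

The partition in N4 is obtained by greedy colouring and costs no observation. The neighbours within $X_i$ are known, and an argument of weight $d$ has fewer than $d$ of them.

**Theorem 7 (Number of observations).** *Let the source graph have $n$ arguments, $m$ attacks and $\ell$ loops. Given only $\mathcal A$, Algorithm 2 is zero-error, runs in expected polynomial time, and makes*
$$O\big(1+\varphi(m,n+\ell^2)\big)$$
*observations in expectation. If $\ell^2\le m$, this is $O(n+m)$.*

*Proof.* We prove correctness, bound the cost of one call, and then sum over the recursion.

*Correctness.* Step 1 finds all loops, since no loop is $\mathsf{in}$. The early return in N1 is correct by Theorem 2. Assume the recursive calls are correct, and consider two neighbours in different parts. They are not both loops.

Suppose neither is a loop. We can name them $t$ and $b$ so that $w(t)\le w(b)$ and $b$ is active. Indeed, an argument of weight at least two is active, and if both weights are one, then one of the two belongs to $U$ by Theorem 2. So N4 finds the pair.

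Suppose instead that the pair consists of a loop and an argument $t\notin S$. It is found in N4 if $w(t)\le\theta$, and in N5 otherwise.

*The cost of one call.* Fix a set $X$ containing $e_X\ge1$ pairs of neighbours, and let $g(t)$ be the number of neighbours of $t$ in $X$. An active argument has $g(t)\ge1$ by Theorem 2, so $w(t)\le2g(t)$. An inactive argument has weight one. Hence
$$M\le\ell_X+4e_X,\qquad \sum_{t\in X\setminus S}w(t)\le|X|+4e_X.$$
Condition on the division in N2, which fixes the weights. Apply Theorem 6 to each call in N4, taking $d$ to be the common weight of the members of $T$. We sum the three terms in turn.

An active argument $b$ belongs to $B$ in at most $1+2+4+\dots+w(b)<2w(b)$ calls. A loop belongs to $B$ in fewer than $2\theta$ calls. The terms $|B|$ thus sum to at most $4M$.

Each pair of neighbours is counted in at most two calls. By (1), the second terms sum to at most
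$$\varphi(2e_X,|X|+4e_X)=O(\varphi(e_X,|X|)).$$

The third terms sum to at most $\sum_{t\in X\setminus S}g(t)^2/w(t)$. We now average over the division. The variable $o(t)$ is binomial with parameters $g=g(t)$ and $1/2$, so
$$\mathbb E\frac1{w(t)}\le\mathbb E\frac1{o(t)+1}=\frac{2^{-g}}{g+1}\sum_{i=0}^{g}\binom{g+1}{i+1}\le\frac2{g+1}.$$
The third terms therefore have expected sum at most $2\sum_tg(t)\le4e_X$.

Step N5 does nothing unless $\ell_X\ge1$, and then $\theta\ge1$. The arguments it treats are active and have weight above $\theta$, so there are at most $M/\theta=\ell_X$ of them. By Theorem 4 and (1), N5 costs $O(\ell_X+\varphi(e_X,\ell_X^2))$.

Charge to the call on $X$ its own steps N4 and N5, and the steps N1 of its two recursive calls. The expected charge is
$$O\big(\ell_X+\varphi(e_X,|X|+\ell_X^2)\big).\tag{3}$$
Calls with $e_X=0$ are charged nothing, and only the first step N1 is left uncharged.

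*Summing over the recursion.* The case $m=0$ is immediate, so assume $m\ge1$. Let $E_i$ be the sum of $e_X$ over the calls at depth $i$. A pair of neighbours survives each division with probability $1/2$, so $\mathbb E E_i\le m2^{-i}$. The expected number of calls is therefore at most $1+4m$. This gives almost sure termination and the bound on running time.

The sets at depth $i$ are disjoint. By (1) and Jensen's inequality, the $\varphi$-terms of (3) at this depth have expected sum at most
$$\varphi(m2^{-i},n+\ell^2)\le(i+1)2^{-i}\varphi(m,n+\ell^2).$$
Their sum over all depths is $O(\varphi(m,n+\ell^2))$.

The terms $\ell_X$ at depth $i$ sum to at most $\ell$, and they occur only if $E_i\ge1$. Their expected total is at most
$$\ell\sum_{i\ge0}\min(1,m2^{-i})=O(\ell\log(2+m)).$$
If $m>\ell^2$, this is $O(m)$. If $m\le\ell^2$, then, as $\ell\le m$,
$$\ell\log(2+m)\le2\varphi(\ell,\ell^2)\le2\varphi(m,\ell^2).$$

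Finally, an argument not labelled $\mathsf{in}$ has an attacker, so step 1 makes at most $m+1$ observations. Step 3 makes at most $m$. The last assertion of the theorem follows from $\varphi(x,y)\le x+y$. □

## 5. LEARNING WITH FEW ATTACKERS

When the attacks are spread over many targets, the number of observations can be far smaller than $m$.

**Definition 7 (Profile).** A *profile* is a sequence of integers $n\ge d_1\ge\dots\ge d_n\ge1$. A graph *conforms* to it if its arguments can be listed so that the $i$-th has at most $d_i$ attackers. We put
$$h=\max\{i:d_i\ge i\},\qquad \Psi=\sum_{i\le h}\varphi(d_i,n).$$

We have $d_i\ge h$ for $i\le h$, and $d_i\le h$ for $i>h$. In particular, $\Psi\ge h\varphi(h,n)$. If all $d_i$ equal $d$, then $\Psi=d^2\log(2+n/d)$.

Algorithm 3 assumes that the loops are known. A *random set at rate $p$* contains each argument independently with probability $p$. We use the usual greedy fact about undirected graphs: if every nonempty subgraph has a vertex of degree at most $D$, then the vertices can be ordered so that each has at most $D$ earlier adjacent vertices. Such an order is found by repeatedly removing a vertex of minimum degree, and it gives a proper colouring with $D+1$ colours.

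---

**Algorithm 3.** Attack learning with known loops.

For $k=1,2,4,\dots$, run steps 1–4 afresh until they do not fail. Use $p=1/(18k)$ and $N=\lceil16p^{-2}\log(2+n/k)\rceil$.

1. Let $H$ be the complete undirected graph on $\mathcal A$. Observe $N$ random sets at rate $p$. Delete an edge whenever both its ends are expressed in one observation and neither deviates.
2. Order the arguments so that each is adjacent in $H$ to at most $4k$ earlier ones, its *parents*. Fail if this is impossible. An argument is a *child* of each of its parents.
3. Repeat the following $N$ times. Draw a random set $R$ at rate $p$. A *centre* is a member of $R$ with no parent in $R$. A *leaf* is a member of $R$ with exactly one parent in $R$, that parent being a centre. Observe the set of centres and leaves. For each centre that does not deviate, mark the edges to its leaves as *settled*.
4. Call an argument *crowded* if more than $2k$ edges to its children are unsettled. Fail if more than $2k$ arguments are crowded.

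Then finish as follows.

5. Colour $H$ properly with $4k+1$ colours. Apply Theorem 4 to each crowded argument $u$ and each colour class, with $u$ removed from the class.
6. Let $F$ be the set of unsettled edges whose earlier end is not crowded. Partition $F$ into $O(k^2)$ induced matchings of $H$, and observe the set of ends of each matching. Return the loops and the attacks found.

---

An induced matching is a set of disjoint edges, no two of which are joined by an edge of $H$. The proof below constructs the partition in step 6.

**Theorem 8 (Profiles).** *Let the source graph conform to a profile with value $\Psi$.*

1. *If the set of loops is given, Algorithm 3 is zero-error and makes $O(\Psi)$ observations in expectation. It does not need to know the profile.*
2. *If the profile is given instead, a bounded-error learner makes $O(\Psi)$ observations.*

*Proof.* We first treat Algorithm 3.

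*Correctness.* By Theorem 2, every pair of neighbours remains an edge of $H$. In step 3, the expressed arguments induce a disjoint union of stars in $H$. The grounded labelling is computed separately on these stars. By Theorem 3, the attacks on every settled edge are therefore determined. Step 5 determines the attacks involving crowded arguments. Step 6 supplies a key labelling for every remaining edge.

To construct the matchings, note that each argument lies on at most $2k+4k=6k$ edges of $F$. Say that $f\in F$ *points to* another edge $f'\in F$ if some end of $f'$ is an end of $f$ or a parent of an end of $f$. Each edge points to at most $(2+8k)6k\le60k^2$ others. Form the undirected graph on $F$ in which two edges are adjacent if either points to the other. All its subgraphs have average degree at most $120k^2$, so it can be coloured greedily with $120k^2+1$ colours. Each colour class is an induced matching of $H$.

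No failure is possible once $k\ge n$, so the algorithm terminates.

*Failure is unlikely when $k\ge h$.* Call an argument *low* if it has at most $k$ attackers. At most $k$ arguments are not low.

A random set at rate $p$ contains two specified arguments and avoids at most $9k$ specified others with probability at least $p^2(1-9kp)=p^2/2$. The probability that this never happens in $N$ draws is at most
$$\eta=(2+n/k)^{-8}\le\min\big(2^{-6}k^2/n^2,\ 2^{-7}k/n\big).$$

Consider two low arguments that are not neighbours. Step 1 deletes their edge if both are expressed and none of their other attackers is. The expected number of such edges that survive is at most $n^2\eta/2\le k^2/128$. With probability at least $1-1/128$, at most $k^2$ survive.

In that event, any $y$ low arguments span at most $ky+k^2$ edges of $H$. For $y>2k$ their average degree is below $3k$, and for $1\le y\le2k$ this holds trivially. So the low arguments can be ordered with at most $3k$ earlier adjacent arguments each. Placing the other arguments first shows that step 2 succeeds.

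Now fix any order found in step 2. Consider an edge from a low argument $u$ to a child $v$ that does not attack $u$. This edge is settled if $R$ contains $u$ and $v$ but avoids

- the parents of $u$,
- the parents of $v$ other than $u$, and
- the attackers of $u$ other than $u$.

These are at most $9k$ arguments, all different from $u$ and $v$. The expected number of such edges left unsettled is at most $4kn\eta\le k^2/32$. With probability at least $1-1/32$, at most $k^2$ are left. A low crowded argument is the earlier end of more than $k$ of them. Hence at most $k$ low arguments are crowded, and step 4 succeeds.

The failure probability for each $k\ge h$ is thus below $1/8$.

*The number of observations.* Put $\gamma(k)=k\varphi(k,n)$. This function is nondecreasing and satisfies $2\gamma(k)\le\gamma(2k)\le4\gamma(k)$. Steps 1–4 cost $O(\gamma(k))$.

Let $K$ be the final value of $k$, and let $k_0$ be the least power of two with $k_0\ge h$. Step 6 costs $O(K^2)$. By Theorem 4 and (1), a crowded argument with $x$ attackers costs $O(K+\varphi(x,n))$ in step 5. There are at most $2K$ crowded arguments, and those outside the first $h$ positions of the profile have $x\le h$. Step 5 therefore costs
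$$O\big(K^2+\Psi+K\varphi(h,n)\big).$$
The total cost is $O(\Psi+\gamma(\max(K,k_0)))$. Since $\Pr(K\ge2^jk_0)\le8^{-j}$ for $j\ge1$,
$$\mathbb E\,\gamma(\max(K,k_0))\le\sum_{j\ge0}8^{-j}4^j\gamma(k_0)\le8\gamma(h)\le8\Psi.$$
This proves the first claim.

*Finding the loops from the profile.* For each $i\le h$, observe $20d_i$ random sets at rate $1/(2d_i)$. Also observe $\lceil4h\ln(20n)\rceil$ random sets at rate $1/(2h)$. Declare the arguments that were never labelled $\mathsf{in}$ to be the loops. This costs $O(\sum_{i\le h}d_i+h\log n)=O(\Psi)$, because $\log n\le2h\log(2+n/h)$.

Every loop is declared correctly. At rate $1/(2d)$, a non-loop with at most $d$ attackers is expressed and unattacked with probability at least $1/(4d)$. A non-loop in position $i\le h$ is therefore missed by the first $i$ series of observations with probability at most $e^{-5i}$. A non-loop in a later position is missed by the last series with probability at most $1/(20n)$. So the declared set is correct with probability at least $9/10$.

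Run Algorithm 3 with this set, and stop it if it exceeds ten times the bound in the first claim. By Markov's inequality, the overall success probability is at least $4/5$. □

The learner needs some prior information for such a bound to hold. Consider the graph in which every argument is a loop and there is no other attack. Replace the self-attack of one argument $a$ by attacks on $a$ from all the other arguments. Only the observation of $\{a\}$ changes. A learner that is bounded-error on all graphs must therefore observe each singleton of the first graph with probability at least $1/3$, although that graph has $\Psi=O(\log n)$.

## 6. LOWER BOUNDS

Both upper bounds are matched by families of graphs on which every observation has at most two possible outcomes.

**Definition 8 (Binary family).** Fix disjoint nonempty sets $P,Q\subseteq\mathcal A$, and integers $1\le r_a\le|Q|$ for $a\in P$. Distinct members of $P$ attack each other. In addition, one of the following is fixed for the whole family:

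- type I: $|P|=1$;
- type II: every member of $P$ attacks every member of $Q$;
- type III: every member of $Q$ is a loop.

A graph of the family is obtained by choosing, for each $a\in P$, a set of at most $r_a$ members of $Q$ that attack $a$. There are no further attacks.

**Theorem 9 (Binary families).** *A learner that is bounded-error on a binary family makes $\Omega(\sum_{a\in P}\varphi(r_a,|Q|))$ observations in expectation on some graph of the family.*

*Proof.* Fix $X\subseteq\mathcal A$. Expressed arguments outside $P\cup Q$ are always $\mathsf{in}$. There are three cases.

- If $X\cap P=\emptyset$, the observation is the same throughout the family.
- If $|X\cap P|\ge2$, the type is II or III. Every member of $X\cap(P\cup Q)$ then has an attacker in this set, so all of them are $\mathsf{un}$.
- If $X\cap P=\{a\}$, the observation depends only on whether $a$ has an attacker in $X$. If it has none, $a$ is $\mathsf{in}$. Otherwise $a$ is $\mathsf{out}$ in type I and $\mathsf{un}$ in types II and III. The members of $X\cap Q$ are $\mathsf{in}$ in type I and $\mathsf{un}$ in type III. In type II they are $\mathsf{out}$ if $a$ is $\mathsf{in}$, and $\mathsf{un}$ otherwise.

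So each $X$ has at most two possible observations. The third case, with $X=\{a,b\}$ and $b\in Q$, also shows that different graphs of the family are distinguishable.

Let $Z$ be the size of the family. For $1\le r\le|Q|$, divide $Q$ into $r$ parts of size at least $\lfloor|Q|/r\rfloor$, and choose at most one member from each part. This gives at least $(1+\lfloor|Q|/r\rfloor)^r$ subsets of size at most $r$. Since $(1+\lfloor z\rfloor)^2\ge2+z$ for $z\ge1$, we obtain $Z\ge2$ and
$$\log Z\ge\tfrac12\sum_{a\in P}\varphi(r_a,|Q|).$$

Suppose the learner makes at most $E$ observations in expectation on each graph. By Markov's inequality, it succeeds within $12E$ observations with probability at least $7/12$. Some fixed choice of its randomness therefore succeeds within $12E$ observations on at least $7Z/12$ graphs. A binary decision tree of depth at most $12E$ has at most $2^{12E}$ leaves, and each leaf is correct for at most one graph. Hence
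$$12E\ge\log Z-\log(12/7)\ge\tfrac15\log Z.\qquad\square$$

**Theorem 10 (Optimality for attacks).** *Let $n\ge2$, $1\le m\le n^2$ and $0\le\ell\le\min(m,n)$. Consider the graphs with $n$ arguments, at most $m$ attacks and at most $\ell$ loops. Every learner that is bounded-error on this class makes $\Omega(\varphi(m,n+\ell^2))$ observations in expectation on one of its graphs.*

*Proof.* It suffices to prove the lower bounds $\Omega(\varphi(m,n))$ and $\Omega(\varphi(m,\ell^2))$ separately. We apply Theorem 9 three times.

First take type I, with $|Q|=n-1$ and $r_a=\min(m,n-1)$. This gives $\Omega(1)$ in all cases, and $\Omega(\varphi(m,n))$ if $m<n$.

For $m\ge4$, put $k=\lfloor\sqrt m/2\rfloor\ge\sqrt m/4$. Take type II, with $|P|=|Q|=r_a=k$. It uses $2k\le n$ arguments, at most $3k^2\le m$ attacks and no loop. This gives $\Omega(k^2)$, so $\Omega(m)$ holds for every $m\ge1$. That settles $\Omega(\varphi(m,n))$ when $m\ge n$. It also settles $\Omega(\varphi(m,\ell^2))$ when $\ell^2\le m$ or $m<4$.

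It remains to treat $\ell^2>m\ge4$. Take type III, with $|P|=r_a=k$ and $|Q|=\lfloor\ell/2\rfloor$. We have $|Q|\ge k$ and $|Q|\ge\ell/4$. The family uses at most $\ell\le n$ arguments, at most $\ell$ loops, and at most $\ell/2+2k^2\le m$ attacks. Finally,
$$k\,\varphi(k,|Q|)=\varphi(k^2,k|Q|)\ge\frac m{16}\log\Big(2+\frac{\ell}{\sqrt m}\Big)\ge\frac1{32}\varphi(m,\ell^2).\qquad\square$$

Self-attacks thus have a real cost. With at most $m=2n$ attacks, the optimum is $\Theta(n)$ if loops are excluded, and $\Theta(n\log n)$ if they are unrestricted.

**Theorem 11 (Optimality for profiles).** *For every profile with $n\ge2$, a learner that is bounded-error on the conforming graphs makes $\Omega(\Psi)$ observations in expectation on one of them. This holds even if it is given both the profile and the set of loops.*

*Proof.* Let $k=\lceil h/2\rceil$. Take type III, with $P=\{a_1,\dots,a_k\}$, $Q=\mathcal A\setminus P$ and $r_{a_i}=\lceil d_i/3\rceil$. We have $|Q|\ge\lfloor n/2\rfloor\ge n/3$, so $r_{a_i}\le|Q|$.

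Each member of $Q$ has one attacker. Since $d_i\ge h$ for $i\le k$, the number of attackers of $a_i$ is at most
$$k-1+\lceil d_i/3\rceil\le\frac{d_i-1}2+\frac{d_i+2}3\le d_i.$$
So all graphs of the family conform to the profile, and they all have the same loops. As the $d_i$ are nonincreasing,
$$\sum_{i\le k}\varphi(r_{a_i},|Q|)\ge\frac13\sum_{i\le k}\varphi(d_i,n)\ge\frac\Psi6 .$$
Theorem 9 completes the proof. □

## 7. CONCLUSION

We determined, up to constant factors, how many grounded labellings a randomised active learner needs in order to recover an argumentation graph up to indistinguishability. In terms of the numbers of arguments, attacks and self-attacks, the answer is $\Theta(m\log(2+(n+\ell^2)/m))$ for $m\ge1$. It is attained in expectation by a zero-error algorithm that knows only the arguments. For a given profile of numbers of attackers, the bounded-error answer is $\Theta(\sum_{i\le h}d_i\log(2+n/d_i))$.

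Several questions remain. Both algorithms use randomness, and we do not know whether a deterministic learner attains the bound of Theorem 7. Theorem 11 uses self-attacking arguments, so it leaves open the optimal order for a given profile when self-attacks are excluded. Our results also assume noiseless observations chosen by the learner. Passive streams of labellings, noise and other semantics call for separate study.

## REFERENCES

[1] H. Abasi and N. H. Bshouty. On learning graphs with edge-detecting queries. In *Proceedings of the 30th International Conference on Algorithmic Learning Theory*, PMLR 98, pages 3–30, 2019.

[2] D. Angluin and J. Chen. Learning a hidden graph using $O(\log n)$ queries per edge. *Journal of Computer and System Sciences*, 74(4):546–556, 2008.

[3] V. L. Arlazarov, E. A. Dinic, M. A. Kronrod, and I. A. Faradzev. On economical construction of the transitive closure of a directed graph. *Soviet Mathematics Doklady*, 11:1209–1210, 1970.

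[4] P. Baroni, M. Caminada, and M. Giacomin. An introduction to argumentation semantics. *Knowledge Engineering Review*, 26(4):365–410, 2011.

[5] L. Bengel, M. Thimm, and T. Rienstra. Learning argumentation frameworks from labelings. *Argument & Computation*, 15(2):121–159, 2024.

[6] H. Chang, H.-L. Fu, and C.-H. Shih. Learning a hidden graph. *Optimization Letters*, 8:2341–2348, 2014.

[7] D.-Z. Du and F. K. Hwang. *Combinatorial Group Testing and Its Applications*. World Scientific, second edition, 2000.

[8] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence*, 77(2):321–358, 1995.

[9] J. Harviainen and P. Parviainen. Graph reconstruction with a connected components oracle. arXiv:2509.05002, 2025.

[10] H. Kido and B. Liao. A Bayesian approach to direct and inverse abstract argumentation problems. arXiv:1909.04319, 2019.

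[11] C. Konrad, C. O'Sullivan, and V. Traistaru. Graph reconstruction via MIS queries. arXiv:2401.05845, 2024.

[12] I. Kuhlmann. Towards eliciting attacks in abstract argumentation frameworks. In *Online Handbook of Argumentation for AI*, volume 2. arXiv:2106.10832, 2021.

[13] L. Michel and A. Scott. Lower bounds for graph reconstruction with maximal independent set queries. arXiv:2404.03472, 2024.

[14] A. Niskanen, J. P. Wallner, and M. Järvisalo. Synthesizing argumentation frameworks from examples. *Journal of Artificial Intelligence Research*, 66:503–554, 2019.

[15] E. Oikarinen and S. Woltran. Characterizing strong equivalence for argumentation frameworks. *Artificial Intelligence*, 175(14–15):1985–2009, 2011.

[16] R. Riveret. On learning abstract argumentation graphs from bivalent statement labellings. In *Proceedings of the 28th IEEE International Conference on Tools with Artificial Intelligence*, 2016.

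[17] R. Riveret and G. Governatori. On learning attacks in probabilistic abstract argumentation. In *Proceedings of the 15th International Conference on Autonomous Agents and Multiagent Systems*, 2016.
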